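# Block Compression Can Make Gibbs Sampling for Hidden Markov Models Converge Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Compressing observations into blocks lowers the cost of one iteration of forward-backward Gibbs (FBG) sampling for Hidden Markov Models (HMMs) of copy number data. We ask how it changes the number of iterations, and whether the sampler leaves the local optima that hamper maximum likelihood.

**Results:** Consider an HMM with a fixed number $N$ of Gaussian states, and $T$ observations of a piecewise constant Gaussian signal with at most $N$ levels. Assume that no level has the first two moments of a mixture of the others. Assume also that the blocks lie within $T^{1/4}$ of a fixed partition that respects the breakpoints and has intervals of length at least $2T/n$. We prove that, for large $n$ and with probability at least $1-1/n$ over the data, the compressed sampler separates all levels *from every starting point*. It needs $n^{O(1)}\log T$ iterations if the probability of entering a state does not depend on the state being left, and $\exp(O(n^3))$ iterations under independent Dirichlet rows. Each bound is proved when it is at most $T^{1/100}$. From a start drawn from the prior, $O(1)$ iterations suffice for any number of blocks much longer than $\log T$, provided the levels are generic, each fills a fixed fraction of the sequence, and the block moments converge uniformly to them. In contrast, we construct a two-level signal on which the uncompressed sampler, started from the prior, is trapped for $\exp(\Omega(T))$ iterations with probability bounded away from zero.

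**Conclusions:** Compression can replace an exponential burn-in by a constant one, even when the emission model and the number of states are correct.

## Background

Bayesian segmentation with an HMM alternates between drawing a state path and drawing parameters [1,2]. For $M$ iterations, $T$ observations and $N$ states this costs $O(MTN^2)$. Mahmud and Schliep [3] reduced the factor $T$ by forcing the path to be constant on precomputed blocks, and Wiedenhoeft, Brugel and Schliep [4] developed the idea with wavelets.

The factor $M$ is not analyzed in [3], but two experiments there bear on it. The sampler produced good segmentations where Expectation-Maximization (EM) needed many restarts. Also, in Figure 3 of that paper, the approximate sampler appeared to converge sooner than the exact one. The second observation is surprising, because tying observations together makes the chain more rigid.

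Existing theory explains neither observation. For HMMs, Yang, Balakrishnan and Wainwright [5] prove convergence of EM from within a basin around the truth. More is known about mixtures with independent labels. With equal weights, EM has bad local optima from three components on, however well separated they are [6]. Extra components can remove the problem [7]. Free weights remove it for population EM on the line with known variance, but escaping from two components on one cluster can be exponentially slow [8]. For Gibbs samplers there are lower bounds [9] and diffusion limits [10], and polynomial-time posterior sampling is known for some classes of mixtures [11,12]. We know of no guarantee from arbitrary starting points for FBG sampling, compressed or not, with unknown means, variances and transitions and any number of states.

This article proves three results, under assumptions given in full below:

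- When there are few, long blocks that follow the breakpoints, the compressed sampler reaches a correct segmentation from every starting point (Theorem 1). It needs no restarts, extra states or split-merge moves.
- From a random start and for generic levels, blocks much longer than $\log T$ give a bounded number of iterations (Theorem 2).
- The exact sampler can need exponentially many iterations on data covered by both results (Theorem 3).

We borrow the Bregman view of clustering [13], the counting of Voronoi partitions [14] and the path method for eigenvalue bounds [15]. Lemma 1 is a Gaussian counterpart of a consequence of the maximum diversity theorem of Leinster and Meckes [16].

## Methods

### HMM and priors

The HMM has $N\ge2$ states, a uniform initial state and transition matrix $A=(a_{ij})$. State $j$ emits $\mathcal N(\mu_j,\sigma_j^2)$, which we identify with its moments $\xi_j=(\mu_j,\mu_j^2+\sigma_j^2)$. Write $\theta=(A,\xi)$. Let $d(x,\xi)$ be the Kullback-Leibler divergence $\mathrm{KL}(\mathcal N_x\,\|\,\mathcal N_\xi)$ between the Gaussians with moments $x$ and $\xi$.

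A priori, $A,\xi_1,\dots,\xi_N$ are independent, and each $\xi_j$ has a continuous positive density. There is no ordering constraint. We consider two priors on $A$, with all Dirichlet hyperparameters at least 1.

- **Free:** the rows are independent Dirichlet vectors, as in [3].
- **Tied:** $(u_0,u_1,\dots,u_N)$ is Dirichlet, $a_{ij}=u_j$ for $i\ne j$, and $a_{jj}=u_0+u_j$.

### MCMC sampling

Partition the observations $o_1,\dots,o_T$ into $T'$ consecutive blocks. Block $b$ has length $\ell_b$, and $x_b$ is the average of $(o_t,o_t^2)$ over it. An *assignment* $z$ gives each block a state. Up to a factor depending only on the data, its joint likelihood is

$$W(z,\theta)=\tau(z,A)\,e^{-E(z,\xi)},\qquad E(z,\xi)=\sum_b \ell_b\,d(x_b,\xi_{z_b}).$$

Here $\tau(z,A)\le1$ is the probability of the corresponding path of length $T$.

The *compressed sampler* alternately draws $\theta$ given $z$ and $z$ given $\theta$ from their exact conditional laws. Its target is the posterior conditioned on the path being constant on blocks. Blocks of length one give the *exact sampler*.

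### Signals and compression

The signal has $L$ distinct *levels* $y_1,\dots,y_L$, where $2\le L\le N$ and each level is a pair of moments. The positions are divided into segments, each carrying a level. Observations are independent and Gaussian with the moments of their level. The order and lengths of the segments are not random.

The levels are in *convex position* if none lies in the convex hull of the others. This holds for any two levels. It also holds whenever all levels have the same variance, since they then lie on a parabola.

A *reference partition* is a non-random partition into intervals, each inside one segment. A block partition is *admissible* for it if the two have equally many parts and corresponding boundaries differ by at most $T^{1/4}$. The blocks may depend on the data, and each inherits the level of its reference interval.

An assignment is *correct* if no state contains blocks of two different levels. For $L=N$ this means the true labelling, up to renaming the states.

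**Remark 1** In the setting of Theorem 1, admissible blocks can be found in linear time. Cut the data into windows of length about $T^{1/5}$. Mark adjacent windows whose moments differ by more than $T^{-1/20}$, and place one boundary in each maximal run of marks. With probability $1-o(1)$, every window inside a segment is within $T^{-1/10}\log T$ of its level. Each breakpoint then produces one run and there are no other runs, so the blocks are admissible for the true segmentation.

### Two lemmas on Gaussian noise

**Lemma 1.** *Let $g$ be a standard normal vector. For finitely many weights $w_i>0$ and vectors $m_i$, put $h_s(g)=\sum_i w_i\exp(s\langle m_i,g\rangle-s^2|m_i|^2/2)$. Then $\mathbb E[h_1(g)/h_s(g)]\le1$ for all $s\in[0,1]$.*

**Remark 2** Suppose a Gaussian mixture or HMM with the right variance is fitted to pure noise. Shrinking all its means toward the truth by a given factor lowers the log-likelihood by more than $t$ with probability at most $e^{-t}$. This holds whatever the weights and however long the data.

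**Lemma 2.** *Let $X_b=g_b/\sqrt{\lambda_b}$, where the $g_b$ are independent standard normal vectors in $\mathbb R^2$, $\lambda_b\ge1/n$ and $\sum_b\lambda_b\le1$. There is $C=C(N)$ such that, for $n\ge C$, the following holds with probability at least $1-n^{-2}$. Let $F$ be any minimum of at most $N$ affine functions with gradients of norm at most 1, and suppose $|F(X_b)|\ge t>0$ for all $b$. Then*

$$\min\Big(\sum_{F(X_b)>0}\lambda_b,\ \sum_{F(X_b)<0}\lambda_b\Big)\le\frac{C\log n}{t^2}.$$

**Remark 3** Decision boundaries between states are polygons in the plane of moments. Lemma 2 says that a boundary which splits a level substantially must pass close to some block.

*Proofs.* See Appendix.

## Results

### Convergence from every starting point

**Theorem 1.** *Let the levels be in convex position. There is a constant $C_0$, depending only on $N$, the levels and the priors, with the following property. Let $n\ge C_0$, and fix a reference partition whose intervals have length at least $2T/n$. Put*

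$$M_0=n^{C_0}\log T\quad\text{(tied prior)},\qquad M_0=\exp(C_0n^3)\quad\text{(free prior)},$$

*and suppose $M_0\le T^{1/100}$. With probability at least $1-1/n$ over the observations, for every admissible block partition, every initial assignment and every $M$, the assignment $z^{(M)}$ after $M$ iterations satisfies*

$$P\big(z^{(M)}\text{ is not correct}\big)\le 2^{-\lfloor M/M_0\rfloor}+e^{-\sqrt T}.$$

*On the same event, the target distribution gives correct assignments probability at least $1-e^{-\sqrt T}$.*

For $L=N$, this bounds the total variation mixing time of the segmentation, up to renaming the states. Under the tied prior, the number of blocks may grow as a small power of $T$.

The proof has three cases. An unused state is redrawn from the prior and can capture a badly fitted block. If two states duplicate one level, one of them is eventually emptied; for the tied prior, Lemma 1 shows that no deep likelihood valley prevents this. In every other incorrect assignment, Lemma 2 shows that a small parameter fluctuation moves a block and improves the fit.

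### Convergence from a random start

The next theorem allows many more blocks and does not need Gaussian noise.

**Theorem 2.** *Consider any sequence of data sets and block partitions, with $T\to\infty$, in which each block $b$ carries a level $y_{r(b)}$. Suppose that*

$$\min_b\ell_b/\log T\to\infty,\qquad \max_b|x_b-y_{r(b)}|\to0,$$

*and that the blocks of level $r$ fill a fraction tending to $p_r>0$ of the sequence. For a set $S$ of levels, let $\bar y_S$ be their $p$-weighted mean. Suppose that $d(y_r,\bar y_S)\ne d(y_r,\bar y_{S'})$ for all $r$ and all disjoint nonempty $S,S'$. Then, under either prior, there are $c,C>0$ such that the compressed sampler started from a prior draw satisfies, for every $M$,*

$$\limsup_{T\to\infty}P\big(z^{(M)}\text{ is not correct}\big)\le Ce^{-cM}.$$

The condition on ties always holds for two levels. In general it excludes only the zeros of finitely many nonzero analytic functions of the levels.

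### An exponential trap for the exact sampler

**Theorem 3.** *Let $N=2$, with either prior, and let $\varepsilon>0$ be sufficiently small. Let the last $\lfloor\varepsilon T\rfloor$ observations be $\mathcal N(0,\varepsilon^2)$ and the others $\mathcal N(0,1)$. There are $\delta>0$ and parameter sets $\mathcal U\subset\mathcal B$, none depending on $T$, with $\mathcal U$ open and nonempty. Throughout $\mathcal B$, state 1 is within $O(\varepsilon)$ of $\mathcal N(0,1)$ and state 2 has mean at least $\sqrt2$. With probability tending to 1 over the observations:*

1. *The exact posterior probability of $\mathcal B$, together with its image under exchanging the states, is at most $e^{-\delta T}$.*
2. *Started from the prior conditioned on $\mathcal U$, the exact sampler stays in $\mathcal B$ for $e^{\delta T}$ iterations with probability at least $1-e^{-\delta T}$.*

A prior draw lies in $\mathcal U$ with a fixed positive probability. From that start, the exact sampler therefore stays a fixed total variation distance from its target for exponentially long, even up to renaming the states. On the same data, with the blocks of Remark 1, Theorems 1 and 2 both apply. Under the free prior, both give a number of iterations independent of $T$.

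## Discussion

### EM vs. MCMC

Long blocks make the levels very well separated, which is the regime of the bad optima for EM in [6]. The typical obstacle is that two states share one level while another state covers two. The compressed sampler resolves this by itself, because its fluctuations empty a duplicate and the prior then relocates it. Re-seeding empty clusters is a familiar heuristic for $k$-means; here it is a consequence of the Gibbs update.

### Exact vs. compressed sampling

In the trap of Theorem 3, one state fits the pooled data and is slightly too narrow. The other explains isolated observations in the right tail. Moving it to the second level would first lower the log-likelihood by an amount proportional to $T$. A long block cannot be split into isolated observations, so this use of a state is unavailable after compression.

### Limitations

The constants are large, and the theorems do not predict iteration counts for a given array. They assume that the blocks already follow the breakpoints, and they say nothing about uncertainty within a block. We do not analyze the $kd$-tree blocks or ordering constraints of [3], or the changing blocks of [4].

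For the free prior, our worst-case bound is exponential in $n^3$. We do not know the best possible dependence on $n$.

In Theorem 3 the levels differ in variance only, and the probability of falling into the trap may be small. We have not determined whether the exact sampler has such traps when all levels share one variance.

## Conclusions

Block compression changes how many iterations Gibbs sampling needs, and the change can be exponential in the sequence length. With few, long blocks that follow the breakpoints, and levels in convex position, the compressed sampler converges globally for any fixed number of states. The exact sampler can be exponentially slow already with two.

## Appendix

### Proof of Lemma 1

Let $g'$ be standard normal, with correlation $s$ to $g$ in each coordinate. Then $h_s(g)=\mathbb E[h_1(g')\mid g]$. The ratio $f=h_1/h_s$ is integrable, since it is at most the sum of the ratios of corresponding terms.

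The vectors $g,g'$ are conditionally independent and identically distributed given a common Gaussian component. This gives the first inequality below. The second follows from $2/(ab)\le a^{-2}+b^{-2}$ and symmetry:

$$(\mathbb Ef)^2\le\mathbb E[f(g)f(g')]\le\mathbb E\frac{h_1(g)h_1(g')}{h_s(g)^2}=\mathbb Ef.\qquad\square$$

### Proof of Lemma 2

First fix $F$ and $t$. Let $U$ be whichever of $\{F\ge0\}$ and $\{F<0\}$ does not contain the origin, and let $U'=U\cap\{|F|\ge t\}$. We claim that

$$P(X_b\in U')\le e^{-\lambda_bt^2/2}\,P(X_b\in U).$$

If $F(0)<0$, then $U'$ is convex and at distance at least $t$ from the origin. Let $e$ be the unit vector toward its nearest point. Translation by $-te$ maps $U'$ into $U$ and multiplies the density by at least $e^{\lambda_bt^2/2}$.

If $F(0)\ge0$, then by concavity each ray from the origin meets $U$ in a set $(\rho,\infty)$, possibly empty. It meets $U'$ within $[\rho+t,\infty)$. The claim follows from $P(|X_b|>\rho)=e^{-\lambda_b\rho^2/2}$.

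Hence $\prod_b(1_{U^c}+e^{\lambda_bt^2/2}1_{U'})(X_b)$ has mean at most 1. By Markov's inequality, except with probability $n^{-C}$, either some $X_b$ lies in $U\setminus U'$ or $\sum_{X_b\in U}\lambda_b\le2C\log n/t^2$.

To make this uniform, assume all $|X_b|\le n$, which fails with probability at most $ne^{-n/2}$. The statement is trivial unless $t\ge4$ and both signs occur. Then $t\le n$, and the intercepts may be taken in $[-n,2n]$. Round the intercepts to integers and the gradient coordinates toward zero to multiples of $1/(2n)$. Replace $t$ by $\lfloor t/2\rfloor$. The hypothesis and the signs are preserved, and only $n^{O(N)}$ choices remain. A union bound finishes the proof. $\square$

### Basic estimates for Theorem 1

Positive constants $c,C$ depend only on $N$, the levels and the priors, and may change between uses. The constant $C_0$ is chosen last. Put $H=T^{1/100}$. By taking $C_0$ large, we may assume that $n$ is large and that $n^C\log T\le H$ for every constant $C$ used below. Note that $T'\le n$ and $\ell_b\ge T/n$.

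**Geometry.** The divergence $d$ is the Bregman divergence of $\Phi(\xi)=-\frac12\log\sigma^2$. Thus $d(x,\xi)-d(x,\xi')$ is affine in $x$, and $\nabla_\xi d=\Phi''(\xi)(\xi-x)$. Also $\Phi''(y_r)=\Sigma_r^{-1}$, where $\Sigma_r$ is the covariance of $(o,o^2)$ at level $r$. Near the convex hull of the levels, $d(x,\xi)$ is comparable to $|x-\xi|^2$, and:

**(G)** Moving $\xi$ a distance $s\le\min(c,|\xi-x|/2)$ straight toward $x$ lowers $d(x,\xi)$ by at least $cs|\xi-x|$. Moving it straight away raises $d(x,\xi)$ by at least that amount.

**Noise.** Let $\lambda_bT$ be the length of reference interval $b$. We can couple the data with independent standard normal $g_b\in\mathbb R^2$ so that the following holds with probability at least $1-1/(3n)$. For all admissible partitions and all blocks $b$, with $r$ the level of $b$ and $X_b=g_b/\sqrt{\lambda_b}$,

$$\big|\sqrt T\,\Sigma_r^{-1/2}(x_b-y_r)-X_b\big|\le T^{-1/6},\qquad |g_b|\le3\sqrt{\log n}.\tag{1}$$

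Indeed, on a reference interval of length $\ell$, the sample mean is Gaussian and independent of the $\chi^2$ sum of squared residuals. That sum, standardized, is within $L^1$-Wasserstein distance $C/\sqrt\ell$ of a normal variable [17]. The expected error in (1) for a reference interval is therefore at most $Cn/\sqrt T$, and Markov's inequality applies. On the event $\max_t|o_t|\le\log T$, moving the boundaries adds at most $CnT^{-1/4}\log^2T$.

From now on we assume (1), and the conclusion of Lemma 2 for each level.

**Energy.** Let $T_j$ be the total length of the blocks in state $j$, and $\bar x_j$ their length-weighted mean. Put $E(z)=E(z,\bar x)$. The Bregman identity [13] gives

$$E(z,\xi)=E(z)+\sum_jT_j\,d(\bar x_j,\xi_j).\tag{2}$$

Call a state *empty*, *pure* or *mixed* according as it contains blocks of no, one or several levels. Pure states of the same level are *twins*. By (1) and convex position:

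- A pure state of level $r$ has $|\bar x_j-y_r|\le C\sqrt{n\log n/T}$, and contributes at most $Cn\log n$ to $E(z)$.
- A state containing a block of a level other than $r$ has $|\bar x_j-y_r|\ge c/n$.
- A mixed state contains a block with $d(x_b,\bar x_j)\ge c$.

So $E(z)\le Cn\log n$ for correct $z$, and $cT/n\le E(z)\le CT$ otherwise.

Let $m(z)$ be the prior mean of $W(z,\theta)$. Restrict to $|\xi_j-\bar x_j|\le T^{-1/2}$ and to off-diagonal entries in $[1/T,2/T]$ to get the lower bound in

$$T^{-Cn}e^{-E(z)}\le m(z)\le e^{-E(z)}.\tag{3}$$

The chain of assignments is reversible with respect to $m$. It therefore moves from $z$ to $z'$ in any given number of steps with probability at most $m(z')/m(z)$. Hence

$$P\big(E(z^{(M)})\ge E(z^{(0)})+t\big)\le T^{Cn}e^{-t}.\tag{4}$$

**Lemma 3.** *Given $z$, the variables $A,\xi_1,\dots,\xi_N$ are independent, and empty states draw $\xi_k$ from the prior. Moreover:*

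*(a) For nonempty $j$ and $\rho=|\xi_j-\bar x_j|\le c$, the density of $\xi_j$ lies between $cT_je^{-CT_j\rho^2}$ and $CT_je^{-cT_j\rho^2}$. The remaining mass is at most $e^{-cT_j}$.*

*(b) An off-diagonal entry of $A$ is below $s/T$ with probability at most $Cs$.*

*(c) For $i\ne j$, $a_{ij}$ is stochastically dominated by a Gamma variable with shape $T'+C$ and rate equal to the number of self-transitions of state $i$.*

*(d) Let $k$ be empty and $\eta>0$ fixed. If all nonempty states have $T_j/T'$ large, then $a_{kk}\ge e^{-\eta}$ with probability bounded below.*

*Proof.* Part (a) follows from (2), since the prior density is continuous and positive.

For the free prior, (b) and (c) are properties of Beta distributions, and in (d) row $k$ has its prior law.

For the tied prior, expanding the powers of $u_0+u_i$ shows that $u$ is a mixture of Dirichlet vectors. Their parameters are at least 1 and have sum at most $T+C$, which gives (b). Now fix all of $u_1,\dots,u_N$ except $u_j$. The density of $u_j$ is a power of $u_j$, with exponent at most $T'+C$, times a function whose logarithmic derivative is at most minus the number of self-transitions of states other than $j$. This gives (c).

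By (c), $u_j$ is small unless $j$ is the only nonempty state. In that case its conditional law is a rescaled Beta distribution with the prior parameters. This gives (d). $\square$

### Single steps

Let $\mathcal Z(z)$ be the set of assignments obtained from $z$ by moving blocks between twins.

Choose a set of levels and at most $N$ parameter points, and partition the blocks of those levels according to the $d$-nearest point. Let $\mathcal V$ be the set of energies of all partitions obtained in this way. Each comparison of two points defines a half-plane, so $|\mathcal V|\le2^Nn^{2N^2}$, as in [14].

A step $z\to z'$ is a *descent* in either of two cases:

- $E(z')\le E(z)-T/n^4$ (a *large* descent);
- $E(z')\le E(z)-T^{1/4}$, and $E(z')$ is within $H$ of an element of $\mathcal V$.

Let $z$ have no empty state. Call a draw $\theta$ *regular* if:

1. $|\xi_j-\bar x_j|\le H/\sqrt T$ for all $j$;
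2. all off-diagonal entries of $A$ lie in $[T^{-2},H/T]$;
3. $|d(x_b,\xi_j)-d(x_b,\xi_k)|\ge T^{-2/3}$ for all $b$ and $j\ne k$, unless $j$ and $k$ are both pure states of the level of $b$.

Say that $\theta$ *contradicts* $z$ if some block $b$ satisfies one of the following. Its level has a pure state, but $z_b$ is mixed. Or its level has no pure state, and $z_b$ does not minimize $d(x_b,\xi_j)$.

**Lemma 4.** *The draw is regular with probability at least $1-T^{-1/10}$. Given a regular $\theta$, with probability at least $1-e^{-H}$ the step is a descent if $\theta$ contradicts $z$, and stays in $\mathcal Z(z)$ otherwise.*

*Proof.* By Lemma 3, conditions 1 and 2 fail with probability $O(1/T)$. In condition 3, one of the two states, say $j$, has $|\bar x_j-x_b|\ge c/n$. Fix $\xi_k$. The values of $\xi_j$ that satisfy 1 and violate 3 have area at most $CnT^{-2/3}\cdot H/\sqrt T$. Their density is at most $CT$. Summing over $b,j,k$ gives $Cn^2HT^{-1/6}$.

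For regular $\theta$, every assignment has $\tau\ge e^{-CH}$. So with probability at least $1-e^{-H}$, $E(z',\xi)$ is within $H^2$ of its minimum over assignments. Since $H^2n/T<T^{-2/3}$, each block then goes to a pure state of its level if $z$ has one, and to its nearest state otherwise. If $\theta$ does not contradict $z$, this means $z'\in\mathcal Z(z)$.

If $\theta$ contradicts $z$, some block gains at least $\ell_bT^{-2/3}$. By (2),

$$E(z')\le E(z',\xi)\le E(z)+CH^2-T^{1/3}/n\le E(z)-T^{1/4}.$$

Suppose a pure state receives a block of another level. Its new mean is then at distance at least $c/n$ from its parameter. Applying (2) to $z'$ gives a further decrease of $cT/n^3$, so the descent is large.

Otherwise the pure states contribute at most $Cn\log n$ to $E(z')$. The remaining blocks form one of the partitions defining $\mathcal V$. $\square$

### Emptying a twin

Suppose $z$ has no empty state, has twins, and places every block of each level with twins in those twins. Put $\mathcal Z=\mathcal Z(z)$, and let $\mathcal S\subset\mathcal Z$ consist of the assignments with no empty state. The *restricted chain* is the Gibbs sampler for the target conditioned on $\mathcal Z$. Its parameter update is unchanged.

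**Lemma 5.** *Outside an event of probability $1/(3n)$ for the data, the following holds for all such $z$. Under the tied prior, the restricted chain leaves $\mathcal S$ within $n^C\log T$ steps with probability at least $1/2$. Under the free prior, it leaves in one step with probability at least $e^{-Cn^3}$.*

*Proof.* The parameters $\xi_j$ of states that are not twins are independent of the assignment in $\mathcal Z$, so we integrate them out. For a twin $j$ of level $r$, put $\zeta_j=\sqrt T\,\Sigma_r^{-1/2}(\xi_j-y_r)$.

Let $\Omega_0$ be the set where all $|\zeta_j|\le n$ and all off-diagonal entries lie in $[1/(nT),n^3/T]$. By Lemma 3,

$$P(\Omega_0\mid z')\ge1/2\qquad\text{for all }z'\in\mathcal S.\tag{5}$$

Let $\Omega$ be the larger set with bounds $2n$ and $[n^{-4}/T,3n^3/T]$. On $\Omega$, (1) and Taylor's formula give, for a block $b$ of the level of $j$,

$$\ell_b\,d(x_b,\xi_j)=\tfrac12\big|g_b-\sqrt{\lambda_b}\,\zeta_j\big|^2+O(nT^{-1/6}).\tag{6}$$

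*Free prior.* On $\Omega_0$, an assignment in $\mathcal Z$ with $k$ switches has weight $T^{-k}e^{O(n^3)}$, up to a common factor. Using only one twin per level minimizes $k$ and leaves $\mathcal S$. Together with (5), this proves the claim.

*Tied prior: a path without deep valleys.* We call the blocks of levels with twins *twin blocks*. Factor $\tau=\tau_0\tau_1$, where $\tau_1$ contains the transitions into and within twin blocks. Entry probabilities do not depend on the state being left. So $\tau_0$ is constant on $\mathcal Z$, and $\tau_1$ does not depend on how the other blocks are assigned.

Using reference lengths in $\tau_1$ changes it by a factor $1+o(1)$ on $\Omega$. With those lengths, define

$$Y(\zeta,u)=\sum_{z'\in\mathcal Z}\tau_1(z',u)\prod_{\text{twin blocks }b}\exp\Big(-\tfrac12\big|g_b-\sqrt{\lambda_b}\,\zeta_{z'_b}\big|^2\Big).$$

By (6), the marginal density of $(\zeta,u)$ on $\Omega$ is proportional to the prior times $\tau_0Y$, up to a factor $1+o(1)$.

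Divide the space of $(\zeta,Tu_1,\dots,Tu_N)$ into cubes of side $n^{-6}$. On $\Omega$, the logarithm of each summand of $Y$ has gradient $O(n^5)$ in these coordinates, as do those of $\tau_0$ and the prior. Thus the marginal density, and each conditional probability of an assignment, vary by a factor of at most 2 between touching cubes.

The function $Y$ depends on $z$ only through which states are twins of which level, so there are boundedly many such functions. Apply Lemma 1 and Markov's inequality at $n^C$ grid points, and use the gradient bound between them. Except with probability $1/(3n)$,

$$Y(s\zeta,u)\ge n^{-C}\,Y(\zeta,u)\qquad\text{for all }(\zeta,u)\in\Omega,\ s\in[0,1].\tag{7}$$

From a point of $\Omega_0$, first shrink $\zeta$ to 0. Then choose twins $j,k$ of one level with $u_k\le u_j$, and transfer mass from $u_k$ to $u_j$ until $Tu_k=n^{-3}$. The transfer leaves $u_0$ and $\tau_0$ unchanged.

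At $\zeta=0$, $Y$ factors over the maximal runs of twin blocks of one level. Up to a constant, a run of length $\ell$ contributes

$$\big(1+O(n^4/T)\big)\sum_iu_i(u_0+u_i)^{\ell-1},$$

summed over the twins of its level. The error term accounts for switches inside the run: compare with the constant assignment to the twin with largest $u_i$. For a run at the start of the sequence, the leading $u_i$ is replaced by $1/N$.

The summands are convex in $u_i$, so the transfer does not decrease the sum. The prior changes by a factor of at most $n^C$. With (7), the density along the whole path is at least $n^{-C}$ times its initial value.

At the end of the path, a run is assigned to $k$ with probability at most $u_k/u_j\le n^{-2}$, or at most $1/2$ for an initial run. So $k$ is empty with probability at least $1/3$. This probability is at least $1/6$ throughout the last cube.

*Tied prior: the eigenvalue bound.* We use the path method [15]. Let $f$ be a function on $\mathcal Z$ that vanishes outside $\mathcal S$. Write $\bar f(\theta)$ and $V(\theta)$ for its conditional mean and variance given $\theta=(\zeta,u)$.

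For points in touching cubes, $|\bar f(\theta')-\bar f(\theta)|\le2\sqrt{V(\theta)}$. In the last cube, $\bar f^2\le6V$. For any points $\theta_0,\dots,\theta_K$ in the successive cubes of a path, it follows that

$$\mathbb E[f^2\mid\theta_0]\le10(K+1)\sum_iV(\theta_i).$$

Average each $\theta_i$ over its cube, multiply by the mass of the first cube, and sum over the cubes meeting $\Omega_0$. There are at most $n^C$ of these, and $K\le n^C$. Each cube on a path has at least $n^{-C}$ times the mass of the first. With (5), we obtain

$$\mathbb Ef^2\le2\,\mathbb E[f^2;\Omega_0]\le n^C\,\mathbb EV.$$

The transition operator $P$ of the restricted chain satisfies $\langle f,Pf\rangle=\mathbb E\bar f^2=\mathbb Ef^2-\mathbb EV$. So the chain killed on leaving $\mathcal S$ has norm at most $1-n^{-C}$. By (3), every assignment in $\mathcal Z$ has restricted probability at least $T^{-Cn}$. The probability of surviving $M$ steps is thus at most $T^{Cn}(1-n^{-C})^M$. $\square$

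### Assignments without twins

**Lemma 6.** *If $z$ is incorrect and has neither twins nor empty states, the next step is a descent with probability at least $n^{-C}$.*

*Proof.* Let $R=R_0\sqrt{\log n}$, with $R_0$ a large constant. We claim that there are a block $b$, a state $k\ne z_b$ and parameters $\xi$ such that

$$d(x_b,\xi_k)\le d(x_b,\xi_{z_b}),\qquad|\xi_j-\bar x_j|\le R/\sqrt{T_j}\ \text{ for all }j.\tag{8}$$

Suppose not. Fix a small constant $\eta\le1/N$. Call a level *major* for $j$ if its blocks make up at least $\eta T_j$ of state $j$.

Assume that some level $r$ is major for two states, and let $j$ be the one with smaller $T_j$. Let $k\ne j$ be any state holding a block $b'$ of level $r$. As (8) fails, $d(x_{b'},\bar x_k)<d(x_{b'},\bar x_j)$, and so $|x_{b'}-\bar x_k|\le C|x_{b'}-\bar x_j|$. There are no twins, so one of these two distances is at least $c/n$. Hence

$$D:=|y_r-\bar x_j|\ge c/n,\qquad|\bar x_k-\bar x_j|\le CD.$$

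The affine function $F_k(x)=d(x,\bar x_k)-d(x,\bar x_j)$ therefore has gradient of norm at most $CD$.

Now move $\xi_j$ from $\bar x_j$ by $R/\sqrt{T_j}$, away from or toward a block of level $r$. By (G) and the failure of (8):

- $F_k(x_b)\ge cDR/\sqrt{T_j}$ for the level-$r$ blocks in state $j$;
- $F_k(x_b)\le-cDR/\sqrt{T_j}$ for the level-$r$ blocks in state $k$.

Take the minimum of the $F_k$, pass to the coordinates of (1), and normalize the gradients. Lemma 2 applies with $t=cR\sqrt{T/T_j}$. Both groups have $\sum\lambda_b\ge\eta T_j/(2T)$, so $\eta R^2\le C\log n$. This is false for large $R_0$.

So no level is major for two states. Every state has a major level and $L\le N$, so states and major levels are in bijection. Each $\bar x_j$ is within $C\eta$ of its major level. For small $\eta$, every block is therefore nearest to the state matched with its level. The failure of (8) at $\xi=\bar x$ then makes $z$ correct. This contradiction proves the claim.

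One of the two parameters in (8) is at distance at least $c/n$ from $x_b$. By (G), moving it by $T^{-1/2}$ makes the inequality strict, with margin $c/(n\sqrt T)$. The strict inequality survives all perturbations of the $\xi_j$ by at most $n^{-2}T^{-1/2}$.

By Lemma 3(a), these perturbations have probability at least $n^{-C}$. A regular draw among them contradicts $z$, since there are no twins. Lemma 4 completes the proof. $\square$

### Proof of Theorem 1

The exceptional events for the data have total probability at most $1/n$. We first show that from every incorrect $z$, a descent occurs within $M_1$ steps with probability at least $q$. Here $(M_1,q)=(n^C\log T,\,n^{-C})$ for the tied prior and $(2,\,e^{-Cn^3})$ for the free prior.

*Case 1: some state $k$ is empty.* Choose a block with $d(x_b,\bar x_{z_b})\ge4\eta$, where $\eta>0$ is a constant. With probability at least $c$, all of the following hold:

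- $d(x_b,\xi_k)\le\eta$ and $a_{kk}\ge e^{-\eta}$;
- $d(x_b,\xi_{z_b})\ge3\eta$, and all off-diagonal entries are at least $T^{-2}$;
- $W(z,\theta)\ge m(z)/T$.

The first two items follow from Lemma 3. The last fails with conditional probability at most $1/T$, by the definition of $m(z)$.

Moving $b$ to state $k$ then multiplies $W$ by at least $T^{-4}e^{\eta T/n}$. The assignments with energy above $E(z)-T/n^4$ have total weight at most $N^ne^{-E(z)+T/n^4}$. By (3) this is negligible in comparison, so a large descent occurs with probability at least $c$.

*Case 2: there are twins but no empty state.* If a level with twins has a block in a mixed state, every regular draw contradicts $z$, and Lemma 4 gives a descent.

Otherwise couple the sampler with the restricted chain. By Lemma 4, except with probability $2T^{-1/10}$ per step, the two agree until the sampler makes a descent or both leave $\mathcal S$. The total error is negligible because $M_1\le H$ and $q\ge1/H$. Now apply Lemma 5, followed by Case 1.

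*Case 3: there are neither twins nor empty states.* Apply Lemma 6.

Next we count descents. By (4), except with probability $o(1)$, none of the first $H$ steps raises the energy by more than $H$. The total increase is then at most $H^2$. So there are at most $Cn^4$ large descents. No two of the other descents end within $H$ of the same element of $\mathcal V$, because the later one ends at least $T^{1/4}-H^2$ lower. Altogether there are at most $K=n^C$ descents.

Run the chain in rounds of $M_1$ steps. The expected number of rounds until it visits a correct assignment or makes $K+1$ descents is at most $(K+1)/q$. For large $C_0$ we have $4(K+1)M_1/q\le M_0\le H$. By Markov's inequality, from any start the chain visits a correct assignment within $M_0$ steps with probability at least $1/2$.

Iterating gives the term $2^{-\lfloor M/M_0\rfloor}$. After such a visit, (4) bounds the probability of being incorrect at any given later time by $e^{-\sqrt T}$. The statement about the target follows from (3). $\square$

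### Proof of Theorem 2

Give state $j$ the score $d(y_r,\xi_j)-\log a_{jj}$ for level $r$. Fix $\delta>0$ and a compact set of emission parameters. Suppose that all $\xi_j$ lie in this set, diagonal entries are at least $\delta$, and off-diagonal entries are at least $T^{-2}$. Suppose also that each level has a lowest score, by a margin of $\delta$.

Moving a block to the best state for its level then multiplies $W$ by at least $T^{-4}e^{\delta\ell_b/2}\ge T^2$ for large $T$. So with probability at least $1-N/T$, every block goes to that state. The new assignment is then *level-constant*: it splits no level.

For the initial prior draw, these suppositions hold with probability arbitrarily close to 1, if $\delta$ is small and the compact set large. The same is true for a draw from a level-constant assignment. Indeed, $T'=o(T)$, so by Lemma 3 a state holding the set $S$ of levels has $\xi_j\to\bar y_S$ and $a_{jj}\to1$ in probability. Ties between nonempty states are excluded by hypothesis. An empty state has $\xi_k$ drawn independently from a density, so near-ties involving it have small probability.

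For a level-constant assignment, let $S(r)$ be the set of levels that share a state with $r$, and put $e=\sum_rp_r\,d(y_r,\bar y_{S(r)})$. This takes finitely many values, and it vanishes exactly for correct assignments.

A score is at least the corresponding divergence, and the score of a level's current state tends to $d(y_r,\bar y_{S(r)})$. By the Bregman identity, $e$ does not increase, with probability tending to 1.

If $e>0$, some state is empty and some level has $d(y_r,\bar y_{S(r)})>0$. By Lemma 3(d), with probability bounded below the empty state scores less than half of this value. Then $e$ strictly decreases. Boundedly many decreases bring $e$ to zero, which gives the geometric bound. $\square$

### Proof of Theorem 3

**Coordinates.** Let $\varphi$ be the standard normal density, $f_1,f_2$ the emission densities, and $\mathcal L(\theta)=P(O\mid\theta)/\prod_t\varphi(o_t)$. For positive $A$, the Furstenberg-Kesten theorem on products of random matrices [18] gives, in probability,

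$$T^{-1}\log\mathcal L(\theta)\to\Lambda(\theta)=(1-\varepsilon)\Lambda_0(\theta)+\varepsilon\Lambda_1(\theta).$$

Here $\Lambda_0$ and $\Lambda_1$ are the limits of the expected normalized log-likelihood ratio on the two segments. Write

$$(\mu_1,\sigma_1^2)=(\varepsilon\alpha_1,\,1+\varepsilon\alpha_2),\qquad(\mu_2,\sigma_2^2)=(\mu,v),\qquad a_{22}=a,\qquad a_{12}=(1-a)\varepsilon\kappa,$$

and put $h=\mu^2+v-1$. Let $\mathcal B$ be the set of parameters with $\mu>0$ and

$$|\alpha_1|,|\alpha_2|\le B,\qquad1/B\le\kappa\le B,\qquad2\le h\le h^*,\qquad v_*\le v\le1,\qquad a\le0.9.$$

We will choose $h^*,v_*,B,\varepsilon$ in that order. The boundary $\partial\mathcal B$, relative to the parameter space, lies in the faces where one of these inequalities is an equality. Note that $\mu^2\ge h\ge2$ on $\mathcal B$.

Norms and inner products below are in $L^2(\varphi)$. Put $\psi=f_2/\varphi-1$, and let $h_k$ be the mean of the $k$th Hermite polynomial under $f_2$. Thus $h_1=\mu$ and $h_2=h$. Define

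$$\chi=\|\psi\|^2=\frac{e^{\mu^2/(2-v)}}{\sqrt{v(2-v)}}-1,\qquad D=\chi-\mu^2-\frac{h^2}2=\sum_{k\ge3}\frac{h_k^2}{k!}>0,$$

$$\beta=\frac{f_2(0)}{\varphi(0)}=\frac{e^{-\mu^2/(2v)}}{\sqrt v}<1,\qquad G(o)=\alpha_1o+\frac{\alpha_2}2(o^2-1)+\kappa\psi(o).$$

**Step 1: expansion in $\varepsilon$.** We show that $\Lambda\le\varepsilon^2(J+o(1))$ uniformly on $\mathcal B$ as $\varepsilon\to0$, where

$$J=-\tfrac12\|G\|^2-\tfrac12\kappa^2a^2\chi^2-\tfrac12\alpha_2-\kappa\,\frac{(1-\beta)(1-a)}{1-a\beta}.$$

For $\Lambda_1$, factor out $\prod_tf_1(o_t)/\varphi(o_t)$, which contributes $-\varepsilon\alpha_2/2+o(\varepsilon)$. By Jensen's inequality, the rest contributes at most the logarithm of the spectral radius of $A\,\mathrm{diag}(1,\beta+o(1))$. That logarithm is $-a_{12}(1-\beta)/(1-a\beta)+o(\varepsilon)$. This gives the last two terms of $J$.

For $\Lambda_0$, take step functions $F_1,F_2$ with mean zero under $\varphi$, and put $F(o,o')=F_1(o)+F_2(o)F_2(o')$. The variational inequality for relative entropy [19] gives

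$$\Lambda_0\le\lim_{T\to\infty}T^{-1}\log\mathbb E_\theta\exp\Big(-\varepsilon\sum_tF(o_t,o_{t+1})\Big).$$

The right side is the logarithm of the Perron root of a finite tilted transition matrix. At $\varepsilon=0$ this root is simple and dominant, so it is smooth in the parameters and the tilt. Its first two derivatives in the tilt are the stationary mean and the asymptotic variance of $F$.

The stationary probability of state 2 is $\varepsilon\kappa+O(\varepsilon^2)$. The mean of $F$ is therefore $\varepsilon(\langle F_1,G\rangle+\kappa a\langle F_2,\psi\rangle^2)+O(\varepsilon^2)$. At $\varepsilon=0$ the asymptotic variance is $\|F_1\|^2+\|F_2\|^4$. Hence, uniformly on $\mathcal B$,

$$\Lambda_0\le\varepsilon^2\Big(-\langle F_1,G\rangle-\kappa a\langle F_2,\psi\rangle^2+\tfrac12\|F_1\|^2+\tfrac12\|F_2\|^4\Big)+O(\varepsilon^3).$$

Let $F_1$ approximate $G$ and $F_2$ approximate $\sqrt{\kappa a}\,\psi$. This gives the first two terms of $J$. By compactness, finitely many pairs $(F_1,F_2)$ achieve any prescribed accuracy on all of $\mathcal B$.

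When $a=a_{12}$, the HMM is an independent mixture with density $\varphi\,(1+\varepsilon G+\cdots)$. If also $v<1$, then $\psi$ is bounded, and expanding the logarithm gives $\Lambda=\varepsilon^2(J|_{a=0}+o(1))$. So the bound is attained there.

**Step 2: a barrier.** Since $\|G\|^2=(\alpha_1+\kappa\mu)^2+\frac12(\alpha_2+\kappa h)^2+\kappa^2D$, we have

$$J=\tfrac14-\tfrac12(\alpha_1+\kappa\mu)^2-\tfrac14(\alpha_2+\kappa h+1)^2+\kappa\nu-\tfrac12\kappa^2(D+a^2\chi^2),$$

where

$$\nu=\nu_0+\frac{a(1-\beta)^2}{1-a\beta},\qquad\nu_0=\frac h2-1+\beta,\qquad0<\nu\le\frac h2.$$

The maximum of $J$ over $\alpha_1,\alpha_2,\kappa$ is $\frac14+\frac12\Gamma$. By Cauchy-Schwarz,

$$\Gamma:=\frac{\nu^2}{D+a^2\chi^2}\le\frac{\nu_0^2}D+\frac{(1-\beta)^2}{\chi^2}.\tag{9}$$

At $(\mu,v,a)=(2,0.4,0)$ we have $D=1.25e^{2.5}-10.78<4.45$ and $\nu>0.71$, so $\Gamma>0.113$. We check that $\Gamma<0.11$ on the faces involving $a$, $h$ and $v$.

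- *$a=0.9$.* Here $\chi\ge\mu^2+h^2/2\ge2h$, so $\Gamma\le1/(16\cdot0.81)<0.08$.
- *$h=h^*$ or $v=v_*$.* We have $\chi+1\ge e^{h/2}$ and $\chi+1\ge(2v)^{-1/2}$. So $\Gamma\le h^2/(4D)$ is small if $h^*$ is large and then $v_*$ is small.
- *$v=1$.* The ratio $\nu_0/h^2=(h/2-1+e^{-h/2})/h^2$ is decreasing, so $\nu_0\le0.092h^2$. Also $D=\sum_{k\ge3}h^k/k!\ge h^4(\frac1{6h}+\frac1{24}+\frac h{120})\ge0.116h^4$, and $\chi\ge e^2-1$. By (9), $\Gamma<0.073+0.025$.
- *$h=2$.* Here $\nu_0=\beta$, $\mu^2=3-v$, $h_3=2\mu v$ and $h_4=12v-2v^2-6$. Both $\beta$ and
$$p(v)=\frac{\beta^2}{h_3^2/6}=\frac{3e^{1-3/v}}{2v^3(3-v)}$$
increase on $(0,1]$. Also $\chi\ge5-v+4v^2/3>4.8$. For $v\ge0.75$ we have $\chi\ge5$ and $h_4\ge2.5v$, and the latter gives $D\ge\frac76\cdot h_3^2/6$. The two terms of (9) are bounded as follows, and each row sums to less than $0.11$.

| Range of $v$ | $\nu_0^2/D$ | $(1-\beta)^2/\chi^2$ |
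|---|---|---|
| $(0,0.6]$ | $p(0.6)<0.054$ | $1/4.8^2<0.044$ |
| $[0.6,0.75]$ | $p(0.75)<0.079$ | $0.83^2/4.8^2<0.030$ |
| $[0.75,1]$ | $\frac67p(1)<0.0871$ | $0.75^2/5^2=0.0225$ |

On the face $\kappa=1/B$, we have $J\le\frac14+h^*/(2B)$. On the faces $\kappa=B$ and $|\alpha_i|=B$, $J\to-\infty$ as $B\to\infty$. So for large $B$, $J\le\frac14+0.055$ on all faces.

Let $\theta^\circ$ have $(\mu,v)=(2,0.4)$, $a=a_{12}$, and the values of $\alpha_1,\alpha_2,\kappa$ that maximize $J$ at $a=0$. That maximum exceeds $\frac14+0.0565$. By Step 1, for small fixed $\varepsilon$ there is $\gamma>0$ with

$$\sup_{\partial\mathcal B}\Lambda\le\Lambda^\circ-8\gamma,\qquad\Lambda^\circ:=\Lambda(\theta^\circ).$$

**Step 3: the sampler does not jump the barrier.** Normalize the path weights so that $\sum_QW(Q,\theta)=\mathcal L(\theta)$. Work on the event $\sum_to_t^2\le2T$. Near $\mathcal B$, the function $T^{-1}\log W(Q,\cdot)$ is Lipschitz uniformly in $Q$, apart from its term in $\log a$, which is increasing in $a$. Raising $a$ slightly when it is near its lower limit, we obtain two facts:

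- There is a finite set $\mathcal F\subset\partial\mathcal B$, independent of $T$, such that $W(Q,\theta)\le e^{\gamma T}\sum_{\theta'\in\mathcal F}W(Q,\theta')$ for all $Q$ and all $\theta\in\partial\mathcal B$.
- For all $Q$ and all $\theta\in\mathcal B$, the prior mean of $W(Q,\cdot)$ is at least $ce^{-\gamma T}W(Q,\theta)$.

Let $\mathcal U\subset\mathcal B$ be a small open set near $\theta^\circ$, contained in the support of the prior. With probability tending to 1, $\mathcal L\ge e^{(\Lambda^\circ-\gamma)T}$ on $\mathcal U$ and $\mathcal L\le e^{(\Lambda^\circ-7\gamma)T}$ on $\mathcal F$.

The initial law has density at most $C\mathcal L\,e^{-(\Lambda^\circ-\gamma)T}$ with respect to the prior. This bound persists, because the posterior is invariant. So at each iteration, $\mathcal L(\theta)\ge e^{(\Lambda^\circ-2\gamma)T}$ except with probability $Ce^{-\gamma T}$.

Take $\theta\in\mathcal B$ with this property, and draw $Q$. Call $Q$ *bad* if $W(Q,\theta')\ge e^{-2\gamma T}W(Q,\theta)$ for some $\theta'\in\partial\mathcal B$. By the first fact, $Q$ is bad with probability at most $|\mathcal F|e^{-2\gamma T}$.

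The function $\log W(Q,\cdot)$ is concave in the coordinates $(\mu_j/\sigma_j^2,\,1/\sigma_j^2,\,a_{12},\,a_{22})$, in which the parameter space is convex. A segment from $\theta$ to any $\theta'\notin\mathcal B$ crosses $\partial\mathcal B$. So if $Q$ is not bad, $W(Q,\theta')<e^{-2\gamma T}W(Q,\theta)$ for all $\theta'\notin\mathcal B$. By the second fact, the next draw leaves $\mathcal B$ with probability at most $Ce^{-\gamma T}$. A union bound over iterations proves statement 2 for any $\delta\le\gamma/3$.

Finally, Step 1 and a finite net of $\mathcal B$, chosen like $\mathcal F$, give $\sup_{\mathcal B}\mathcal L\le e^{C\varepsilon^2T}$ with $C$ independent of $\varepsilon$. The same bound holds after exchanging the states. Now consider the true path, with emissions near the two levels and small fixed switching probabilities. For small $\varepsilon$ we have $\mathrm{KL}(\mathcal N(0,\varepsilon^2)\,\|\,\mathcal N(0,1))>2$, so this path alone shows that the prior mean of $\mathcal L$ is at least $e^{\varepsilon T}$, with probability tending to 1. This proves statement 1. $\square$
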